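# Estimating the inter-arrival time density of multiplicative Markov renewal processes from arrival times recorded with error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov renewal processes in which each inter-arrival time is a known power of the jump size times an independent factor. The states are observed, but the arrival times carry additive errors of unknown distribution. Without the multiplicative structure, normal errors rule out every polynomial rate for the inter-arrival time density. With it, the parametric rate can be attainable. We assume uniformly mixing jump sizes, sufficiently many small jumps, a Sobolev density for the factor, finitely dependent errors, and a fractional moment for errors and factor. A single estimator then has an explicit rate for every error distribution, and it is root-$n$ consistent and asymptotically normal under an integral condition. For independent normal errors, compactly supported factors, and powered jump sizes with tail of order $z^{-\gamma}$, uniform root-$n$ estimation is possible if and only if the density of the powered jump sizes has $\gamma/2$ locally square-integrable derivatives.

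*AMS subject classifications.* Primary: 62G07, 62M05; secondary: 62G20.

*Keywords.* Deconvolution, unknown error distribution, parametric rate, von Mises statistic, minimax lower bound.

## 1 Introduction

Consider a Markov renewal process with real states $X_0,X_1,\dots$ and arrival times $T_0<T_1<\cdots$. Suppose that the inter-arrival times $V_j=T_j-T_{j-1}$ factor as

$$V_j=Z_jW_j,\qquad Z_j=|X_j-X_{j-1}|^\alpha .\tag{1.1}$$

Here $\alpha>0$ is known, and the $W_j$ are positive, i.i.d. with density $g$, and independent of the states. Put $f_z(x)=f(x/z)/z$. If the $Z_j$ are stationary and distributed as $Z$, then $V_j$ has density $\varrho(v)=E[g_Z(v)]$. Greenwood, Schick and Wefelmeyer (2011) showed that a local von Mises statistic estimates $\varrho(v)$ at a point $v>0$ at the rate $n^{-1/2}$. For results of this type in other models see Frees (1994), Giné and Mason (2007), and Schick and Wefelmeyer (2013).

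That statistic is computed from the ratios $V_j/Z_j$ and needs exact arrival times. In the motivating example, the recurrence of earthquakes, long records consist of prehistoric events with uncertain dates; see Ogata (1999). We therefore suppose that the states $X_0,\dots,X_n$ are observed together with *recorded* times $S_0,\dots,S_n$, whose increments are

$$D_j=S_j-S_{j-1}=Z_jW_j+\xi_j .\tag{1.2}$$

The main example is $S_j=T_j+\eta_j$ with i.i.d. dating errors $\eta_j$, so that $\xi_j=\eta_j-\eta_{j-1}$. The errors do not shrink with $n$, their distribution is unknown, and there are no replicates.

Estimating $\varrho(v)$ is now a deconvolution problem. For i.i.d. data and known normal errors, the optimal rates in such problems are logarithmic; see Carroll and Hall (1988) and Fan (1991). Our aim is to determine when the structure (1.1) restores the parametric rate.

Let $\psi$ and $\phi$ be the characteristic functions of $W_j$ and $\xi_j$. Then $E(e^{iuD_j}\mid Z_j=z)=\psi(uz)\phi(u)$. Small jumps therefore reveal $\phi$, while large jumps reduce the error in $D_j/Z_j=W_j+\xi_j/Z_j$. The information on $g$ at frequency $\tau$ is measured by

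$$I(\tau)=E\big[|\phi(\tau/Z)|^2\,\mathbf 1(Z\ge1)\big].$$

If $Z$ has a power tail, $I$ decays at most polynomially, however smooth the errors are. Let $\omega$ be a cutoff function equal to one on the support of $g$. Then $\varrho(v)=(2\pi)^{-1}\int a\psi$ with

$$a(\tau)=E\big[Z^{-1}\omega(v/Z)e^{-i\tau v/Z}\big].\tag{1.3}$$

In Section 2 we assume uniform mixing of the $Z_j$, a polynomial lower bound on the probability of small jumps, $m$-dependent errors, fractional moments, and a Sobolev smoothness $t$ of $g$ above an explicit threshold. We construct an estimator that uses neither $\phi$ nor the law of the states and has error $O_P(n^{-1/2}+R_n)$, where

$$R_n^2=\int\frac{|a(\tau)|^2}{nI(\tau)+\langle\tau\rangle^{2t}}\,d\tau,\qquad \langle\tau\rangle=\max(1,|\tau|).\tag{1.4}$$

It is asymptotically normal at the rate $n^{-1/2}$ if $I$ is positive and

$$\int |a(\tau)|^2/I(\tau)\,d\tau<\infty .\tag{1.5}$$

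For example, let $P(Z\ge z)$ be of order $z^{-\gamma}$, and let $g$ have compact support in $(0,\infty)$. If the density of $Z$ has $\gamma/2$ locally square-integrable derivatives, then (1.5) holds for every error distribution.

In Section 3 we prove a lower bound of the form (1.4), with a cutoff inside the support. It covers normal dating errors when the tail of $Z$ satisfies a doubling condition, and Laplace dating errors when the $Z_j$ mix in both directions of time. It holds even if the laws of the errors and of the states are known. In these cases (1.5), required for all smooth cutoffs, characterizes uniform root-$n$ estimation over compactly supported $g$. In particular, the number $\gamma/2$ cannot be lowered.

After division by $Z_j$, (1.2) is a heteroscedastic deconvolution model. The closest earlier work is Delaigle and Meister (2008). They obtain optimal integrated squared error rates for the latent density when the errors are independent with *known* laws, and they observe that normal errors permit polynomial rates if enough variances are small. We borrow their weighting of the observations and add a ridge, as in Hall and Meister (2007). Linear functionals under a known error law are treated by Butucea and Comte (2009) and Pensky (2017). For unknown error laws, Neumann (1997) uses a separate sample of errors, and Nghiem and Potgieter (2018) assume a positive error characteristic function and a latent variable without symmetric component.

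Model (1.2) is also a dependent version of the random coefficient regression of Beran and Hall (1992). Holzmann and Meister (2020) show how the tail of the design governs the rate for the joint density of possibly dependent coefficients. Deconvolution based on observations with regressor near zero occurs in panel models; see Botosaru and Powell (2026). We know of no earlier result giving the parametric rate for $\varrho(v)$ in (1.2). The main new steps are a fixed-point estimator of $\phi$ that has no smoothing bias, and an information bound that accounts for the dating error shared by adjacent intervals.

## 2 Result

Write $\mathcal Ff(\tau)=\int e^{i\tau w}f(w)\,dw$. Let $H^s$ be the Sobolev space with norm $\|f\|_s^2=\int\langle\tau\rangle^{2s}|\mathcal Ff(\tau)|^2d\tau$, and let $H^s_{\rm loc}$ be its local version on $(0,\infty)$.

The sequences $(Z_j)$, $(W_j)$ and $(\xi_j)$ are independent of each other. We use the following assumptions, with constants $M\ge1$, $0<\kappa<1$, $\beta>0$ and $0<\epsilon\le1$.

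**(A1)** The $Z_j$ are positive and stationary, $P(Z\ge1)\ge1/M$, and $|P(F\mid Z_1,\dots,Z_j)-P(F)|\le M\kappa^k$ for all $j,k$ and all $F\in\sigma(Z_{j+k},Z_{j+k+1},\dots)$.

**(A2)** $P(Z\le z)\ge z^\beta/M$ for $0<z\le1$.

**(A3)** The $\xi_j$ are stationary and $m$-dependent, and $E[W_1^\epsilon]+E[|\xi_1|^\epsilon]\le M$.

**(A4)** $\|g\|_t\le M$ and $\sup_w wg(w)\le M$, where $t>1/2$ and $t\ge\beta/2$.

In suitable units, (A1) holds for stationary uniformly ergodic embedded chains with a transition density, and also for random walks with nonzero steps. Assumption (A2) holds with $\beta=1/\alpha$ if the density of $(X_0,X_1)$ is bounded away from zero near some point of the diagonal. By (A4), $\psi$ is integrable and $g$ is bounded and continuous. The errors need not be symmetric or have a density, and $\phi$ may have zeros.

Fix $c>0$ with $c^{\epsilon/4}\le1/4$ and $Mc^\epsilon\le1/8$. Since $|e^{ix}-1|\le2|x|^\epsilon$,

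$$\max\big(|\psi(\tau)-1|,\ |\phi(\tau)-1|,\ |\psi(\tau)\phi(\tau/z)-1|\big)\le1/4,\qquad |\tau|\le c,\ z\ge1.\tag{2.1}$$

Let $N=\lfloor(n-n^{1/2})/2\rfloor$, and let $J_1$ and $J_2$ consist of the first and the last $N$ indices in $\{1,\dots,n\}$. Set

$$A(u)=\{j\in J_1:Z_j\le c/\langle u\rangle\},\qquad B_r=\{j\in J_r:Z_j\ge1\},\quad r=1,2.$$

We write $\operatorname{ave}$ for an arithmetic mean, and take empty means to be zero.

The first block is used to estimate $\phi$. Let $\tilde b(\tau)=\operatorname{ave}_{k\in B_1}e^{i\tau D_k/Z_k}$, and let $\hat b(\tau)$ be its projection onto the complex disc with center $1$ and radius $1/2$. Define the linear operator

$$\mathcal Tf(u)=\operatorname*{ave}_{j\in A(u)}\ \operatorname*{ave}_{k\in B_1}\ \frac{e^{iuD_j}}{\hat b(uZ_j)}\,f(uZ_j/Z_k).$$

If all means are replaced by their population versions, the resulting operator leaves $\phi$ fixed. This suggests the estimator

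$$\hat\phi=\lim_{l\to\infty}\mathcal T^l1 .$$

Iterating a scaling relation towards the origin is a classical device in characterization problems; see Kagan, Linnik and Rao (1973).

To see that the limit exists, put $d(u)=\min(|u|,1)^{\epsilon/4}$. For $j\in A(u)$ and $k\in B_1$,

$$|1/\hat b(uZ_j)|\le2,\qquad |uZ_j/Z_k|\le c,\qquad d(uZ_j/Z_k)\le d(u)/4 .\tag{2.2}$$

Hence $|f|\le d$ implies $|\mathcal Tf|\le d/2$. If $A(1)$ or $B_1$ is empty, then $\mathcal T=0$. Otherwise $\mathcal T1-1$ and $\phi-1$ are bounded by multiples of $d$. In both cases $\mathcal T^l1$ and $\mathcal T^l\phi$ converge uniformly to the same limit. This limit is bounded and vanishes where $A(u)$ is empty.

The second block is used to estimate $g$. With $\lambda(\tau)=\langle\tau\rangle^{2t}$, set

$$\hat\psi(\tau)=\frac{\sum_{j\in B_2}\overline{\hat\phi(\tau/Z_j)}\,e^{i\tau D_j/Z_j}}{\lambda(\tau)+\sum_{j\in B_2}|\hat\phi(\tau/Z_j)|^2},\qquad \hat g(w)=\frac1{2\pi}\int e^{-i\tau w}\hat\psi(\tau)\,d\tau .$$

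The function $\hat g$ is real. Let $\omega$ be a function with values in $[0,1]$, possibly depending on $n$, for which $\sigma_\omega^2=E[Z^{-2}\omega^2(v/Z)]$ is finite. This is automatic if $\omega$ has bounded support. Our estimator is

$$\hat\varrho(v)=\frac1N\sum_{j\in J_1}(\omega\hat g)_{Z_j}(v).$$

Define $a$ and $R_n$ by (1.3) and (1.4), and put

$$\Lambda_n=nI+\lambda,\qquad \Delta_n=\frac{\sigma_\omega}{n^{1/2}}\Big(\int\frac{d\tau}{\Lambda_n(\tau)}\Big)^{1/2}+E\big[((1-\omega)g)_Z(v)\big].$$

If $\omega$ is fixed and $\omega g=g$, then $\Delta_n=O(n^{-1/2})$.

**Theorem 1.** *Under (A1)–(A4),*

$$\hat\varrho(v)-\varrho(v)=O_P(n^{-1/2}+R_n+\Delta_n),$$

*uniformly in $\omega$ and in all models satisfying these assumptions with the same constants.*

*Proof.* Write $E_Z$ for conditional expectation given all the $Z_j$. The letter $C$ denotes constants that depend only on $v$, $c$ and the constants in the assumptions. Let $n^{1/2}>m$.

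By (A1) and the covariance inequality of Ibragimov (1962),

$$\operatorname{Var}\sum_{j\in J_r}f(Z_j)\le CN\,E[|f(Z)|^2].\tag{2.3}$$

For $0\le f\le1$, Chebyshev's inequality then gives

$$P\Big(\sum_{j\in J_r}f(Z_j)<\tfrac12NE[f(Z)]\Big)\le\frac{C}{NE[f(Z)]}.\tag{2.4}$$

We claim that

$$\Gamma=1+\frac N{1+|B_1|}+\sup_u\frac{N\langle u\rangle^{-\beta}}{1+|A(u)|}=O_P(1).$$

For the second term use (2.4). In the supremum it suffices, up to a factor $2^\beta$, to consider $u=2^k$ with $k\ge0$. Let $x>0$. Terms with $N2^{-k\beta}\le x$ are at most $x$. By (A2) and (2.4), each other term is at most $C$, except on an event of probability at most $C2^{k\beta}/N$. These probabilities sum to at most $C/x$, which proves the claim.

Next we bound the error of $\hat\phi$. Write $\|Y\|=(E_Z|Y|^4)^{1/4}$. We show that

$$\|\hat\phi(u)-\mathcal T^l\phi(u)\|\le C2^{-l}\big(\Gamma\langle u\rangle^\beta/N\big)^{1/2},\qquad l=0,1,\dots.\tag{2.5}$$

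This is clear if $A(u)$ or $B_1$ is empty. Otherwise put

$$b(\tau)=E_Z\tilde b(\tau)=\psi(\tau)\operatorname*{ave}_{k\in B_1}\phi(\tau/Z_k),\qquad Y_j=\frac{e^{iuD_j}}{\psi(uZ_j)},\quad j\in A(u).$$

Then $E_ZY_j=\phi(u)$, and (2.1) gives $|Y_j|\le4/3$ and $|\hat b-b|\le|\tilde b-b|$ on $[-c,c]$. We have

$$\mathcal T\phi(u)-\phi(u)=\operatorname*{ave}_{j\in A(u)}(Y_j-E_ZY_j)+\operatorname*{ave}_{j\in A(u)}Y_j\,\frac{b(uZ_j)-\hat b(uZ_j)}{\hat b(uZ_j)}.$$

By (A3), $\|e^{iuD_j}-1\|\le Cd(u)$ for $j\in A(u)$, and $\|e^{i\tau D_k/Z_k}-1\|\le Cd(\tau)$ for $k\in B_1$. Given the $Z_j$, the $D_j$ are $m$-dependent. The Marcinkiewicz–Zygmund inequality, applied to each residue class modulo $m+1$, therefore yields

$$\|\mathcal T\phi(u)-\phi(u)\|\le Cd(u)\big(|A(u)|^{-1/2}+|B_1|^{-1/2}\big)\le Cd(u)\big(\Gamma\langle u\rangle^\beta/N\big)^{1/2}.$$

The same bound holds on all of $[-1,1]$, since $A(1)\supset A(u)$. The points $uZ_j/Z_k$ are fixed under $E_Z$. By (2.2) and Minkowski's inequality, each further application of $\mathcal T$ halves the bound. Now (2.5) follows from $\hat\phi-\mathcal T^l\phi=\sum_{r\ge l}\mathcal T^r(\mathcal T\phi-\phi)$.

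We turn to $\hat\psi$. Sums over $j$ now extend over $B_2$, and we suppress the argument $\tau$ in

$$\phi_j=\phi(\tau/Z_j),\qquad \hat\phi_j=\hat\phi(\tau/Z_j),\qquad e_j=e^{i\tau D_j/Z_j}-\psi(\tau)\phi_j,$$

$$\Lambda_Z=\lambda+\sum|\phi_j|^2,\qquad \hat\Lambda=\lambda+\sum|\hat\phi_j|^2,\qquad Q=\sum|\hat\phi_j-\phi_j|^2 .$$

From (2.5) with $l=0$ and $\beta\le2t$, and from $\Lambda_Z\le2\hat\Lambda+2Q$, we obtain

$$(E_ZQ^2)^{1/2}\le C\Gamma\lambda,\qquad 1/\hat\Lambda\le2(1+Q/\lambda)/\Lambda_Z .\tag{2.6}$$

By the definition of $\hat\psi$,

$$\hat\psi-\psi=\frac1{\hat\Lambda}\sum\overline{\hat\phi_j}\,e_j-\frac{\psi}{\hat\Lambda}\Big(\lambda+\sum\overline{\hat\phi_j}(\hat\phi_j-\phi_j)\Big).\tag{2.7}$$

Let $E'$ denote conditional expectation given all the $Z_j$ and $D_1,\dots,D_N$. Under $E'$ the $e_j$ are centered and $m$-dependent, and $D_j/Z_j$ has a density bounded by $\sup g$. For functions $c_j\in L_1\cap L_2$ that are fixed under $E'$, Plancherel's identity gives

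$$E'\Big|\sum\int c_je_j\,d\tau\Big|^2\le C\sum\int|c_j|^2d\tau .\tag{2.8}$$

Let $f$ be a bounded function of $\tau$, which may depend on $Z_1,\dots,Z_N$, and integrate (2.7) against $f$. For the first term use (2.8) with $c_j=f\overline{\hat\phi_j}/\hat\Lambda$; here $\sum|c_j|^2\le|f|^2/\hat\Lambda$. The bracket in the second term is bounded in modulus by $\hat\Lambda^{1/2}(\lambda+Q)^{1/2}$. Hence the second term contributes at most

$$\Big(\int|f|^2/\hat\Lambda\Big)^{1/2}\Big(\int|\psi|^2(\lambda+Q)\Big)^{1/2}.$$

With (2.6) and (A4) we arrive at

$$E_Z\Big|\int f(\hat\psi-\psi)\Big|\le C\Gamma\Big(\int|f|^2/\Lambda_Z\Big)^{1/2}.$$

The two blocks are at least $n^{1/2}$ apart. By (A1) and (2.4), the event $\sum|\phi_j|^2<NI/2$ has conditional probability at most $C/(1+nI)$ given $Z_1,\dots,Z_N$. Since $\Lambda_Z\ge\lambda\ge1$, it follows that $E(1/\Lambda_Z\mid Z_1,\dots,Z_N)\le C/\Lambda_n$. Thus, uniformly in $f$,

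$$\int f(\hat\psi-\psi)=O_P\Big(\Big(\int E[|f|^2]/\Lambda_n\Big)^{1/2}\Big).\tag{2.9}$$

Finally, let $\hat a$ be the empirical version of (1.3) based on $J_1$. Then

$$\hat\varrho(v)=\frac1N\sum_{j\in J_1}g_{Z_j}(v)-\frac1N\sum_{j\in J_1}((1-\omega)g)_{Z_j}(v)+\frac1{2\pi}\int\hat a(\hat\psi-\psi).\tag{2.10}$$

Since $g_z(v)\le M/v$, the first term is $\varrho(v)+O_P(n^{-1/2})$. The second average is nonnegative with mean at most $\Delta_n$. By (2.3), $E[|\hat a-a|^2]\le C\sigma_\omega^2/n$. Hence the third term is $O_P(R_n+\Delta_n)$ by (2.9). □

**Theorem 2.** *Assume (A1)–(A4), and let $I$ be positive. Suppose that $\Delta_n=o(n^{-1/2})$ and that $a=a_n$ converges in $L_2(d\tau/I(\tau))$. Then $n^{1/2}(\hat\varrho(v)-\varrho(v))$ converges in distribution to $N(0,\sigma^2)$ for some finite $\sigma^2\ge0$. The conditions on $\Delta_n$ and $a$ hold if $\omega$ is fixed, $\omega g=g$, and (1.5) is satisfied.*

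*Proof.* The last statement follows from dominated convergence.

The sequence $O_j=(Z_j,D_j)$ is stationary and absolutely regular at a geometric rate, being a function of three independent sequences with this property. Call

$$\sum_{r=1}^2N^{-1/2}\sum_{j\in J_r}\big(F_r(O_j)-E[F_r(O_1)]\big),$$

with fixed bounded $F_1$ and $F_2$, a *linear statistic*. Its real part has a centered normal limit, by the central limit theorem for mixing sequences and the gap between the blocks.

Call $Y_n$ *nearly linear* if for every $\delta>0$ there is a linear statistic $L_n$ with $\limsup P(|Y_n-L_n|>\delta)<\delta$. Such sequences form a vector space. A real nearly linear sequence has a centered normal limit, because the Prokhorov metric is complete and the centered normal laws form a closed set. We show that $N^{1/2}(\hat\varrho(v)-\varrho(v))$ is nearly linear.

Only the last term in (2.10) needs attention. The limit of $a_n$ can be approximated in $L_2(d\tau/I)$ by bounded functions $f$ with bounded support, and

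$$n\int E[|\hat a-f|^2]/\Lambda_n\le Cn\Delta_n^2+C\int|a_n-f|^2/I .$$

By (2.9) it therefore suffices to treat $N^{1/2}\int f(\hat\psi-\psi)$ for a fixed bounded $f$ that vanishes outside some interval $[-K,K]$.

The functions $\tau\mapsto\phi(\tau/z)$, $z\ge1$, are equicontinuous. Hence $I$ is bounded away from zero on $[-K,K]$, and $\Lambda_Z/N\to I$ uniformly there, in probability. Apply the Euclidean identity

$$\Big|\frac{x}{|x|^2}-\frac{y}{|y|^2}\Big|=\frac{|x-y|}{|x||y|}$$

to the vectors $(\lambda^{1/2},(\hat\phi_j)_j)$ and $(\lambda^{1/2},(\phi_j)_j)$. With (2.6) this gives

$$\sum\big|\hat\phi_j/\hat\Lambda-\phi_j/\Lambda_Z\big|^2\le2Q(1+Q)/\Lambda_Z^2,\qquad \int_{-K}^K(1+Q)^2d\tau=O_P(1).$$

By (2.6), (2.8) and the Cauchy–Schwarz inequality, we may drop the term $\psi\lambda/\hat\Lambda$ in (2.7) and replace $\hat\phi_j/\hat\Lambda$ by $\phi_j/\Lambda_Z$. This changes the integral against $f$ by $O_P(1/N)$. By the same inequalities, replacing $\Lambda_Z$ by $NI$ changes it by $o_P(N^{-1/2})$. Substituting $u=\tau/Z_j$ in the second term, we get

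$$\int f(\hat\psi-\psi)=\frac1N\sum\int\frac{f\,\overline{\phi_j}\,e_j}{I}\,d\tau-\int H_N(u)\big(\hat\phi(u)-\phi(u)\big)\,du+o_P(N^{-1/2}),$$

where

$$H_N(u)=\frac1N\sum Z_j\,(f\psi/I)(uZ_j)\,\overline{\phi(u)}.$$

The first term, multiplied by $N^{1/2}$, is a linear statistic.

The summands of $H_N$ vanish outside $[-K,K]$ and are bounded in $L_1(du)$. The function $H=E[H_N]$ does not depend on $N$. Truncating $Z_j$ and using (2.3) shows that $\int|H_N-H|=o_P(1)$. By (2.5) we may replace $H_N$ by $H$, and then $\hat\phi$ by $\mathcal T^l\phi$, with errors $o_P(N^{-1/2})$ and $2^{-l}O_P(N^{-1/2})$. It remains to linearize $\int H\,\mathcal T^l\phi$ for fixed $l$.

We use the following result of Yoshihara (1976) and Denker and Keller (1983). For a stationary sequence that is absolutely regular at a geometric rate, a von Mises statistic with fixed bounded measurable kernel equals its population value plus the first-order term of its Hoeffding decomposition, up to $o_P(N^{-1/2})$.

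Let $P_N$ be the empirical law of $O_1,\dots,O_N$. For points $(z_r,x_r)$ and $(z_r',x_r')$, $r=1,\dots,l$, put $u_0=u$ and $u_r=u_{r-1}z_r/z_r'$. With probability tending to one, $|A(K)|/N$ and $|B_1|/N$ exceed a positive constant. On this event, for $|u|\le K$,

$$\mathcal T^l\phi(u)=\int\phi(u_l)\prod_{r=1}^l\frac{\mathbf 1(z_r\le c/\langle u_{r-1}\rangle)\,\mathbf 1(z_r'\ge1)\,e^{iu_{r-1}x_r}}{(|A(u_{r-1})|/N)\,(|B_1|/N)\,\hat b(u_{r-1}z_r)}\,dP_N^{2l}.$$

The denominators are functions of the vector $\hat y$ with entries $|A(u_{r-1})|/N$, $|B_1|/N$ and $\tilde b(u_{r-1}z_r)|B_1|/N$. With $u$ and the integration variables held fixed, $\hat y$ is an average of uniformly bounded functions of the $O_j$. Let $y$ be its mean.

By (2.1), wherever the numerator is nonzero, the projection defining $\hat b$ is inactive in a ball of fixed radius around $y$. The integrand is bounded, and it has uniformly bounded first and second derivatives in such a ball. It therefore differs from its first-order Taylor polynomial at $y$ by at most $C|\hat y-y|^2$.

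Integrate with respect to $H(u)\,du\,dP_N^{2l}$. The Taylor polynomial gives a von Mises statistic with bounded kernel. Its population value is $\int H\phi$, because the population version of $\mathcal T$ fixes $\phi$. The remainder is bounded by $C\iint|H|\,|\hat y-y|^2\,du\,dP_N^{2l}$. This is a von Mises statistic of order $2l+2$ whose bounded kernel is centered in each of two arguments. Its population value and first-order term vanish, so it is $o_P(N^{-1/2})$. Hence $N^{1/2}\int H(\mathcal T^l\phi-\phi)$ is nearly linear. □

For jump sizes with a power tail there are sufficient conditions that do not involve $\phi$. If $Z$ has a density $h$, put $\chi(w)=h_w(v)\mathbf 1(w>0)$. Then $a(\tau)=\mathcal F(\omega\chi)(-\tau)$.

**Corollary 1.** *Assume (A1)–(A4). Let $Z$ have a density $h$, and let $P(Z\ge z)\ge z^{-\gamma}/M$ for some $\gamma>0$ and all $z\ge1$. Then the conclusion of Theorem 2 holds in each of the following cases.*

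*(i) $h\in H^{\gamma/2}_{\rm loc}$, and $\omega$ is a fixed function in $C_c^\infty(0,\infty)$ with $\omega g=g$.*

*(ii) $\chi\in H^{\gamma/2}$, $W_1$ has all moments, and $\omega(w)=\omega_0(w/n^\theta)$, where $\omega_0\in C_c^\infty(\mathbb R)$ equals one on $[-1,1]$ and $0<2\theta<(2t-1)/(2t+\gamma)$.*

*Proof.* By (2.1), $I(\tau)\ge\frac9{16}P(Z\ge\langle\tau\rangle/c)\ge\langle\tau\rangle^{-\gamma}/C$. Local Sobolev spaces are invariant under smooth changes of variables. In case (i) we therefore have $\omega\chi\in H^{\gamma/2}$, which gives (1.5).

In case (ii), $\omega\chi\to\chi$ in $H^{\gamma/2}$, so $a_n$ converges in $L_2(d\tau/I)$. Moreover, $\sigma_\omega^2=O(n^{2\theta})$ and $\int1/\Lambda_n=O(n^{-(2t-1)/(2t+\gamma)})$. By the Cauchy–Schwarz inequality, $\int(1-\omega)g\chi=O(P(W_1>n^\theta)^{1/2})$. Hence $\Delta_n=o(n^{-1/2})$. □

For an example, take the stationary chain $X_j=\mu(X_{j-1})+\varepsilon_j$ with bounded $\mu$ and Student innovations. It is uniformly ergodic and satisfies (A2) with $\beta=1/\alpha$. The variable $Z$ has a power tail and a smooth density on $(0,\infty)$, as required in (i). For a Cauchy random walk and $\alpha=1$ we have $\beta=\gamma=1$ and $\chi\in H^1$, as required in (ii).

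## 3 Converse

Let $T_0=0$ and $S_j=T_j+\eta_j$, where the $\eta_j$ are i.i.d. and independent of the process. The laws of $\eta_0$ and of the states are now fixed and may be used by the estimator. We consider two cases.

**(N)** The $\eta_j$ are normal with positive variance, and (A1) holds.

**(L)** The $\eta_j$ have a Laplace density, and (A1) holds for $(Z_j)$ and for its time reversal.

We call the tail of $Z$ *doubling* if $P(Z\ge2z)\ge\vartheta P(Z\ge z)$ for some $\vartheta>0$ and all $z>0$.

Fix $t>1/2$ and $0<w_0<w_1$. The *bump density* $g_0$ on $[w_0,w_1]$ is proportional to $\exp(-1/((w-w_0)(w_1-w)))$ there. It satisfies $\int(g_0^{(k)})^2/g_0<\infty$ for all $k$. For $L>\|g_0\|_t$, let $\mathcal G$ be the class of densities supported in $[w_0,w_1]$ with $\|g\|_t\le L$. Put

$$I_p(\tau)=E\big[(1+|\tau|/\langle Z\rangle)^{-p}\big],$$

and let $R_{n,p}$ be given by (1.4) with $I_p$ in place of $I$.

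**Theorem 3.** *Assume (N) with any even $p>0$, or (L) with $p=8$. Suppose that $\varrho(v)$ is not constant over $g\in\mathcal G$, and let $\omega\in C_c^\infty(w_0,w_1)$. Then there is $c_0>0$ such that, for all $n$ and all estimators $\tilde\varrho$ based on $(X_0,S_0),\dots,(X_n,S_n)$,*

$$\sup_{g\in\mathcal G}P\big(|\tilde\varrho-\varrho(v)|\ge c_0(n^{-1/2}+R_{n,p})\big)\ge1/4 .$$

*We may replace $R_{n,p}$ by $R_n$ in case (L), and also in case (N) if the tail of $Z$ is doubling.*

*Proof.* Fix a compact interval $\mathcal K\subset(w_0,w_1)$. Let $\delta$ be continuous and supported in $\mathcal K$, with $\int\delta=0$ and $|\delta|\le g_0/2$. We first show that the total variation distance between the laws of the data under $g_0$ and $g_0+\delta/2$ satisfies

$$\mathrm{TV}^2\le C\int|\mathcal F\delta|^2(nI_p+1).\tag{3.1}$$

In this proof, constants do not depend on $n$ or $\delta$.

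Introduce independent fair coins $\nu_j\in\{0,1\}$. For $0\le\theta\le1$, draw $W_j$ from $g_\theta=g_0+\theta\delta$ if $\nu_j=1$ and $j\le n$, and from $g_0$ otherwise. The data then follow the model with density $g_0+\theta\delta/2$. For an event $F$ determined by the data,

$$\frac{d}{d\theta}P_\theta(F)=E_\theta\Big[\mathbf 1_F\sum_{j=1}^n\nu_j\,(\delta/g_\theta)(W_j)\Big].\tag{3.2}$$

We replace each summand by its conditional expectation given more than the data.

Let $\mathcal Z$ be generated by all states and coins. Call $k\ge1$ an *anchor* if $\nu_k=0$ and $Z_k\ge1$. Let $r=r_j$ be the first anchor after $j$, and $l=l_j$ the last anchor before $j$, with $l=0$ if there is none. Choose $\ell>0$ with $4\ell$ smaller than the distance from $\mathcal K$ to $\{w_0,w_1\}$. Let $\zeta_j,\zeta_j'$ be further independent variables with the bump density on $[-\ell,\ell]$.

Suppose $\nu_j=1$ and $l\ge1$. Let $\mathcal L_j$ and $\mathcal R_j$ be generated by the pairwise differences within the lists

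$$(\eta_l,\dots,\eta_{j-1},\,-Z_lW_l,\,Z_j\zeta_j)\qquad\text{and}\qquad(\eta_j,\dots,\eta_{r-1},\,Z_rW_r,\,Z_j\zeta_j'),$$

respectively. Let $\mathcal H_j$ be generated by $\mathcal Z$, $\mathcal L_j$, $\mathcal R_j$, $D_j$, the $W_k$ with $k\notin\{l,j,r\}$, and the $\eta_k$ with $k<l$ or $k\ge r$. Then $\eta_0$ and all $D_k$ are $\mathcal H_j$-measurable, and hence so are the data. Put

$$Y_j=E_\theta\big((\delta/g_\theta)(W_j)\mid\mathcal H_j\big).$$

In the remaining cases put $Y_j=\nu_j(\delta/g_\theta)(W_j)$. By (3.2),

$$\mathrm{TV}^2\le\sup_\theta E_\theta\Big[\Big(\sum_{j=1}^n Y_j\Big)^2\Big].$$

Given $\mathcal Z$, the two lists, $W_j$, and the remaining variables are independent. Let $\mu_-$ be the conditional law of $\eta_{j-1}$ given $\mathcal Z,\mathcal L_j$, and $\mu_+$ that of $\eta_j$ given $\mathcal Z,\mathcal R_j$. Let $\mu$ be the resulting law of $(\eta_j-\eta_{j-1})/Z_j$. For $\nu_j=1$ and $l\ge1$, Bayes' formula gives

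$$Y_j=\frac{\delta*\mu}{g_\theta*\mu}(D_j/Z_j).$$

Given $\mathcal Z$, the variable $Y_j$ is thus centered and depends only on variables with indices in $[l,r]$. The sums of the $Y_j$ between consecutive anchors are therefore conditionally $1$-dependent. Within each such sum use the Cauchy–Schwarz inequality with weights $(r-j)^{-2}$. This gives

$$E_\theta\Big[\Big(\sum_{j=1}^n Y_j\Big)^2\Big]\le6\sum_{j=1}^nE_\theta\big[(r_j-j)^2Y_j^2\big].\tag{3.3}$$

By (A1), $r_j-j$ has a uniformly geometric tail given $Z_1,\nu_1,\dots,Z_j,\nu_j$, and $P(l_j=0)$ decreases geometrically in $j$. The terms with $l_j=0$ therefore contribute at most $C\int\delta^2$ to (3.3).

Now let $\nu_j=1$ and $l\ge1$. Because of $\zeta_j$ and $\zeta_j'$, the law $\mu$ is supported in an interval of length $4\ell$. Hence $g_\theta*\mu\ge1/C$ wherever $\delta*\mu\ne0$. By Plancherel's identity,

$$E_\theta(Y_j^2\mid\mathcal Z,\mathcal L_j,\mathcal R_j)\le C\int|\mathcal F\delta(\tau)|^2\,|\mathcal F\mu_-(\tau/Z_j)|^2\,|\mathcal F\mu_+(\tau/Z_j)|^2\,d\tau .\tag{3.4}$$

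We claim that

$$E\big(|\mathcal F\mu_+(\tau/Z_j)|^2\mid\mathcal Z\big)\le C(r-j)^{2k}\big(1+|\tau|/\langle Z_j\rangle\big)^{-2k}\tag{3.5}$$

for every fixed $k\ge1$ in case (N), and for $k=2$ in case (L).

Denote the second list by $U_1,\dots,U_q$, with densities $f_1,\dots,f_q$ given $\mathcal Z$. Then $\mu_+$ has a density, also written $\mu_+$, proportional to $y\mapsto\prod_sf_s(y+U_s-U_1)$. For $k'\le k$, the $L_2$ norm of $(f_s^{(k')}/f_s)(U_s)$ is at most $\sigma_s^{k'}$, where $\sigma_s=C$ for $s<q$ and $\sigma_q=C/Z_j$. Here we used $Z_r\ge1$. In case (N), Leibniz' rule gives

$$\int|\mu_+^{(k)}|\le\sum_{k_1+\dots+k_q=k}\binom{k}{k_1,\dots,k_q}E\Big(\prod_s\big|f_s^{(k_s)}/f_s\big|(U_s)\ \Big|\ \mathcal Z,\mathcal R_j\Big).$$

By Jensen's inequality and independence, the $L_2$ norm of the right side, given $\mathcal Z$, is at most $(\sum_s\sigma_s)^k\le C(q+1/Z_j)^k$.

In case (L), the same argument with derivatives taken almost everywhere bounds $\int|\mu_+'|$ and the absolutely continuous part of the measure $\mu_+''$. Each Laplace factor adds to $\mu_+''$ an atom of absolute mass at most $C\sup\mu_+\le C\int|\mu_+'|$. So the total variation of $\mu_+''$ obeys the same bound with $k=2$. In both cases $|\mathcal F\mu_+(u)|$ is at most one, and at most $|u|^{-k}$ times the total variation of $\mu_+^{(k)}$. This proves (3.5). The same bound holds for $\mu_-$, with $j-l$ in place of $r-j$.

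In case (N), insert (3.5) with $k=p/2$ and $|\mathcal F\mu_-|\le1$ into (3.4). In case (L), use (3.5) for both $\mu_+$ and $\mu_-$, which are independent given $\mathcal Z$. We integrate out $r-j$ given the past. In case (L), mixing in reversed time then gives $E((j-l)^4\mid Z_j)\le C$. The event $l_j\ge1$ thus contributes at most $C\int|\mathcal F\delta|^2I_p$ to the $j$th term of (3.3). This proves (3.1).

We now choose $\delta$. Put $\Lambda=nI_p+\lambda$ and $\|f\|_\Lambda^2=\int|\mathcal Ff|^2\Lambda$. We have

$$(1+|\tau|)^{-p}\le I_p(\tau)\le1,\qquad \Lambda(\tau+\tau')\le(1+|\tau'|)^{p+2t}\Lambda(\tau).$$

By Young's inequality, $\|\omega f\|_\Lambda\le C\|f\|_\Lambda$. Define the real function $\delta_1$ by $\mathcal F\delta_1=\bar a/(R_{n,p}\Lambda)$, or $\delta_1=0$ if $R_{n,p}=0$. Then

$$\|\delta_1\|_\Lambda\le1,\qquad E[(\omega\delta_1)_Z(v)]=\frac{R_{n,p}}{2\pi},\qquad \Big|\int\omega\delta_1\Big|\le\Big(\int\frac{|\mathcal F\omega|^2}{\Lambda}\Big)^{1/2}\le Cn^{-1/2}.$$

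Since $\varrho(v)$ is not constant on $\mathcal G$, there is $\delta_0\in C_c^\infty(w_0,w_1)$ with $\int\delta_0=0$ and $E[(\delta_0)_Z(v)]=1$. Let $\omega_1\in C_c^\infty(w_0,w_1)$ be a density, and let $\mathcal K$ contain the supports of $\omega$, $\omega_1$ and $\delta_0$. For a sufficiently large constant $C_1$, the function

$$\delta=c_1\Big(\omega\delta_1-\omega_1\int\omega\delta_1+C_1n^{-1/2}\delta_0\Big)$$

has integral zero and satisfies

$$\|\delta\|_\Lambda\le Cc_1,\qquad E[\delta_Z(v)]\ge c_1\big(R_{n,p}/(2\pi)+n^{-1/2}\big).$$

Note that $\sup|\delta|\le C\|\delta\|_t\le C\|\delta\|_\Lambda$. For small $c_1>0$ we therefore have $|\delta|\le g_0/2$ and $g_0+\delta/2\in\mathcal G$, and (3.1) gives $\mathrm{TV}\le1/2$. The two values of $\varrho(v)$ differ by $E[\delta_Z(v)]/2$. Le Cam's two-point inequality now gives the lower bound.

It remains to compare $I_p$ with $I$. In case (L), $|\phi(u)|^2\asymp(1+|u|)^{-8}$. Since $P(Z\ge1)>0$, this implies $I\asymp I_8$. In case (N), $P(Z\ge\langle\tau\rangle)/C\le I(\tau)\le CI_p(\tau)$. If the tail is doubling and $2^{-p}<\vartheta$, then

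$$I_p(\tau)\le C\sum_{k\ge0}2^{-kp}P(Z\ge2^{-k}\langle\tau\rangle)\le CP(Z\ge\langle\tau\rangle).$$

Hence $I\asymp I_p$ in this case too. □

The cutoff in Theorem 3 is supported inside $(w_0,w_1)$, while the upper bound over $\mathcal G$ uses a cutoff equal to one on $[w_0,w_1]$. This difference disappears when all intervals are considered.

**Corollary 2.** *Assume (A2), and let $t>1/2$ and $t\ge\beta/2$. Assume (L), or (N) with a doubling tail. Then $\varrho(v)$ can be estimated at the rate $n^{-1/2}$ uniformly over each class $\mathcal G$ if and only if (1.5) holds for every cutoff $\omega\in C_c^\infty(0,\infty)$.*

*If $Z$ has a density $h$, this condition is equivalent to $h\in H^{\gamma/2}_{\rm loc}$ in case (N) with $P(Z\ge z)\asymp z^{-\gamma}$ for $z\ge1$. It is equivalent to $h\in H^4_{\rm loc}$ in case (L) with $E[Z^8]<\infty$.*

*Proof.* By monotone convergence, $nR_n^2$ increases to the integral in (1.5). Sufficiency now follows from Theorem 1.

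Suppose (1.5) fails for some $\omega$, and let $(w_0,w_1)$ contain its support. Then $\varrho(v)$ is not constant on $\mathcal G$. Otherwise $\bar a$ would be a multiple of the rapidly decreasing function $\mathcal F\omega$, and (1.5) would hold. So Theorem 3 applies, with $n^{1/2}R_n\to\infty$.

In the two special cases, $I(\tau)$ is of order $\langle\tau\rangle^{-\gamma}$ and $\langle\tau\rangle^{-8}$, respectively. □

We close with three further consequences.

1. *The multiplicative structure is essential.* The proof of Theorem 3 also applies with $Z_j\equiv1$, that is, to i.i.d. inter-arrival times independent of the states. For $w_0<v<w_1$ and $\omega(v)=1$ we have $|a|=1$ and $R_{n,p}^2\asymp n^{-(2t-1)/(2t+p)}$. In case (N), $p$ is arbitrarily large. No polynomial rate is therefore attainable uniformly over a Markov renewal model that contains these processes.

2. *A single discontinuity can destroy the parametric rate.* Take the setting of Corollary 2 with normal errors and $P(Z\ge z)\asymp z^{-\gamma}$. Let $h$ be piecewise smooth with exactly one jump, at a point $z^*$ with $w_0<v/z^*<w_1$. Then $|a(\tau)|\asymp1/|\tau|$ for large $|\tau|$ whenever $\omega(v/z^*)>0$. Theorems 1 and 3 show that the minimax rate over $\mathcal G$ is

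$$n^{-1/2}\ \text{ if }\gamma<1,\qquad (\log n/n)^{1/2}\ \text{ if }\gamma=1,\qquad n^{-(2t+1)/(4t+2\gamma)}\ \text{ if }\gamma>1 .$$

Our estimator attains it without knowing that the errors are normal.

3. *Most events need not be dated.* Let the states form a random walk with $E[Z^\epsilon]<\infty$. Suppose that, for a fixed $k$, only every $k$th event has a recorded time, with i.i.d. dating errors that have a moment of order $\epsilon$. In each recorded interval, regard the first inter-arrival time as $Z_jW_j$ and absorb the other $k-1$ into $\xi_j$. These errors are $1$-dependent, satisfy (A3) with a larger $M$, and are independent of the retained pairs $(Z_j,W_j)$. Under the conditions of Corollary 1 the rate is still $n^{-1/2}$, although no single inter-arrival time is recorded.

The estimator requires the smoothness index $t$ and a moment bound. We do not claim that its asymptotic variance is efficient. Errors that depend on the true arrival times, such as rounding errors, are not covered.

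## References

[1] Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20**, 1970–1984.

[2] Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

[3] Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* **15**, 69–98.

[4] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

[5] Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* **14**, 562–579.

[6] Denker, M. and Keller, G. (1983). On U-statistics and v. Mises' statistics for weakly dependent processes. *Z. Wahrsch. Verw. Gebiete* **64**, 505–522.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

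[8] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[9] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

[10] Greenwood, P. E., Schick, A. and Wefelmeyer, W. (2011). Estimating the inter-arrival time density of Markov renewal processes under structural assumptions on the transition distribution. *Statist. Probab. Lett.* **81**, 277–282.

[11] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35**, 1535–1558.

[12] Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* **26**, 2790–2814.

[13] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

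[14] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley, New York.

[15] Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* **7**, 307–330.

[16] Nghiem, L. and Potgieter, C. J. (2018). Density estimation in the presence of heteroscedastic measurement error of unknown type using phase function deconvolution. *Stat. Med.* **37**, 3679–3692.

[17] Ogata, Y. (1999). Estimating the hazard of rupture using uncertain occurrence times of paleoearthquakes. *J. Geophys. Res.* **104**, 17995–18014.

[18] Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* **45**, 1516–1541.

[19] Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli* **19**, 2250–2276.

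[20] Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* **35**, 237–252.
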